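\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\cB}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Pointwise and Uniform Convergence\\ of Online Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one pass of unregularized stochastic gradient descent with a Mat\'ern or spline kernel, and measure its error pointwise and uniformly, derivatives included. For H\"older regression functions we prove that it attains Stone's minimax rate, with the exact power of the logarithm. When the smoothness of the kernel matches that of the target, it is also \emph{locally} minimax: for every doubling input distribution, it attains at every point the best rate permitted by the amount of data near that point. The step sizes then use no information about this distribution, which may have a vanishing or unbounded density, may be singular, and may live on an unknown closed manifold of unknown dimension. In particular, the algorithm is minimax optimal under every covariate shift within the input space. The results hold for the tail average at all times, and the uniform bounds also hold for the last iterate when the sample size is known. We also find the smoothness at which step sizes fixed in advance must saturate in the supremum norm.
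\end{abstract}

\section{Introduction}

An online learning algorithm reads a stream of data once and corrects its predictor after each observation. For kernel methods, this replaces a large linear system by one gradient step per sample. It is now well understood that little accuracy is lost, as long as accuracy means the squared error averaged over the training distribution. Such an average says little about the prediction at a given input, about regions where data are scarce, or about derivatives. This paper shows that online learning is optimal in these stronger senses too.

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\bE[y\mid x]$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space (RKHS) $\HK$, and put $K_x=K(\cdot,x)$ and $L_Kf=\int f(x)K_x\,d\rho_X(x)$. From independent samples $z_t=(x_t,y_t)$ and step sizes $\eta_t\in(0,1]$, the online learning algorithm computes
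\begin{equation}\label{alg}
f_0=0,\qquad f_t=f_{t-1}-\eta_t\big(f_{t-1}(x_t)-y_t\big)K_{x_t}.
\end{equation}
We consider the last iterate $f_t$ and the tail average $\bar f_t$, which is the mean of the $f_k$ with $t/2<k\le t$. Forming $\bar f_t$ only rescales the coefficients of $f_t$.

Guo and Shi \cite{GS} proved that \eqref{alg} with polynomially decaying step sizes converges in the norm of $\HK$. This strong convergence matters because it forces the iterates and their derivatives to converge uniformly. The benchmark for uniform convergence is due to Stone \cite{Stone}. If $f_\rho$ has H\"older smoothness $s$ in dimension $d$ and the input density is bounded above and below, the minimax rate for derivatives of order $j$ in the supremum norm is
\begin{equation}\label{stone}
(\ln t/t)^{(s-j)/(2s+d)}.
\end{equation}
The usual analysis through Hilbert norms and source conditions cannot give this rate (see Section~\ref{sec:related}). Moreover, when the inputs are unevenly spread, the best possible error varies from point to point. Algorithm \eqref{alg} has no bandwidth to adjust, so it is not clear that it can follow this variation.

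We prove that the algorithm attains \eqref{stone}, and that with a matched kernel it finds the correct local bandwidth by itself. Here is a special case. Run \eqref{alg} with the Mat\'ern kernel of smoothness $\nu$ on $\R^N$ and $\eta_t=1/\ln(t+2)$. Let $\rho_X$ be any doubling measure on any connected closed smooth submanifold, and let $f_\rho\in C^\nu$. Then almost surely, for all large $t$ and all $x$ on the manifold,
\[
|\bar f_t(x)-f_\rho(x)|\le C\,r^\nu,\qquad\text{where }r=r(x,t)\text{ satisfies }\ r^{2\nu}\rho_X(B(x,r))\asymp\frac{\ln t}{t}.
\]
No estimator improves the order of this uniform guarantee on any open set, even if it knows $\rho_X$.

Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares them with earlier work. The upper bounds are proved in Sections~\ref{sec:point} and~\ref{sec:unif}, and the lower bounds in Section~\ref{sec:lower}.

\section{Main Results}\label{sec:main}

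Our first assumption says that $\HK$ is a Sobolev space whose inner product is local or nearly local.

\begin{assumption}\label{as:kernel}
We have $K(x,x)\le1$, and $\HK$ is the Sobolev space $H^m(X)$ with an equivalent norm, where $d=\dim X\ge1$ and $\nu:=m-d/2>0$. One of the following holds.
\begin{enumerate}
\item[(A)] $X$ is a connected closed smooth Riemannian manifold, and $\ip fg_K=\int_X(Pf)g\,d\mathrm{vol}$ for a pseudodifferential operator $P$ of real order $2m$ and type $(1,0)$.
\item[(B)] $X\subset\R^d$ is a convex body, $m$ is an integer, and $\ip fg_K=\sum_{|\alpha|,|\beta|\le m}\int_Xc_{\alpha\beta}\,\partial^\alpha f\,\partial^\beta g$ with bounded measurable coefficients.
\end{enumerate}
\end{assumption}

Case (B) contains the Sobolev kernels of a cube and the spline kernels of an interval. Case (A) contains the periodic spline kernels and the kernels with $P=c(1-\Delta)^m$. It also contains the following kernels, which can be evaluated without knowing $X$ or $d$.

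\begin{example}\label{ex:matern}
Let $X\subset\R^N$ be a connected closed smooth submanifold and $K(x,x')=k_\nu(|x-x'|)$ the Mat\'ern kernel of any smoothness $\nu>0$. For instance, $k_{1/2}(r)=e^{-r}$. We check (A). In every dimension $d$, the function $k_\nu(|\cdot|)$ has Fourier transform proportional to $(1+|\xi|^2)^{-\nu-d/2}$. For a local parametrization $\iota$ of $X$, write $\iota(y)-\iota(y')=G(y,y')(y-y')$ with $G$ smooth of rank $d$, and set $S=(G^TG)^{1/2}$. Then
\[
K(\iota(y),\iota(y'))=\frac c{\det S}\int_{\R^d}e^{i(y-y')\cdot\xi}(1+|S^{-1}\xi|^2)^{-m}d\xi .
\]
Since $K$ is smooth off the diagonal, its integral operator with respect to volume is a self-adjoint elliptic pseudodifferential operator of order $-2m$. It is positive and injective, because the Fourier transform on $\R^N$ is positive. Hence it is an isomorphism $H^{-m}\to H^m$, and its inverse $P$ is pseudodifferential of order $2m$ \cite[\S8]{Shubin}. The form $\int(Pf)g$ is an equivalent inner product on $H^m$ with reproducing kernel $K$.
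\end{example}

Let $B(x,r)$ denote the open ball in $X$.

\begin{assumption}\label{as:doubling}
$\rho_X(B(x,2r))\le C_D\,\rho_X(B(x,r))$ for all $x\in X$ and $r>0$.
\end{assumption}

We call $\rho_X$ \emph{regular} if it has a density bounded above and below by positive constants. The doubling condition is much weaker. It allows densities that vanish or blow up like a power of the distance to a submanifold, and it allows singular measures. For $s,\lambda>0$ define
\begin{equation}\label{radius}
r_s(x,\lambda)=\inf\{r>0:\ r^{2s}\rho_X(B(x,r))\ge\lambda\}.
\end{equation}
Roughly, $r_s(x,1/t)$ is the radius of the smallest $C^s$ bump at $x$ that $t$ samples can detect. For regular $\rho_X$ and $\lambda\le1$ we have $r_s(x,\lambda)\asymp\lambda^{1/(2s+d)}$.

Let $C^s$ consist of the functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$.

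\begin{assumption}\label{as:holder}
$\|f_\rho\|_{C^s}\le R$, where $\nu\le s<2m$ in case (A) and $\nu\le s\le m$ in case (B).
\end{assumption}

This does not require $f_\rho\in\HK$. In case (A), every $s>0$ is covered by choosing the kernel with $\nu=s$. We write $D_jf(x)=\max_{0\le i\le j}|\nabla^if(x)|$. In all upper bounds, $j$ is an integer with $0\le j<\nu$. Constants depend only on $X,K,M,s,R,C_D$, on $\eta$ in Theorem~\ref{th:point}, and on the density bounds when $\rho_X$ is regular.

Our first result concerns the mean square error at a point.

\begin{theorem}\label{th:point}
Let Assumptions \ref{as:kernel}--\ref{as:holder} hold with $s=\nu$, and let $\eta_t=\eta\in(0,1]$ be constant. Then for all $t\ge1$ and $x\in X$,
\[
\bE\big[D_j(\bar f_t-f_\rho)(x)^2\big]\le C\,r_\nu(x,1/t)^{2(\nu-j)}.
\]
\end{theorem}

Integrating this bound controls the risk under any test distribution $\mu$ on $X$. Theorem~\ref{th:lower} shows that the result is the minimax rate for every pair $(\rho_X,\mu)$. No importance weights are needed.

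Our main result is the uniform version. For the last iterate with a known sample size $T\ge3$, we use the step sizes
\begin{equation}\label{cool}
\eta_t=\eta_*\exp\Big(-\frac{t-1}{T-t+1}\Big),\qquad 1\le t\le T.
\end{equation}

\begin{theorem}\label{th:unif}
Let Assumptions \ref{as:kernel}--\ref{as:holder} hold with $s=\nu$, and put
\[
\Delta_t(f)=\sup_{x\in X}\frac{D_j(f-f_\rho)(x)}{r_\nu(x,\ln t/t)^{\nu-j}} .
\]
\begin{enumerate}
\item[(a)] If $\eta_t=1/\ln(t+2)$, then $\bE\,\Delta_t(\bar f_t)^2\le C$ for all $t\ge3$, and $\limsup_{t}\Delta_t(\bar f_t)\le C$ almost surely.
\item[(b)] If $\eta_t$ is given by \eqref{cool} with $\eta_*=1/\ln T$, then $\bE\,\Delta_T(f_T)^2\le C$.
\end{enumerate}
\end{theorem}

For regular $\rho_X$ the kernel need not match the target. Polynomially decaying step sizes compensate for the mismatch.

\begin{theorem}\label{th:stone}
Let Assumptions \ref{as:kernel} and \ref{as:holder} hold, let $\rho_X$ be regular, and put $\theta=\frac{2(s-\nu)}{2s+d}$.
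\begin{enumerate}
\item[(a)] Suppose that $s<2\nu$ and
\begin{equation}\label{free}
\eta_t=t^{-\theta}(\ln(t+2))^{\theta-1}.
\end{equation}
Then $\|\bar f_t-f_\rho\|_{C^j}\le C(\ln t/t)^{\frac{s-j}{2s+d}}$ holds in root mean square for all $t\ge3$, and almost surely for all large $t$.
\item[(b)] If $\eta_t$ is given by \eqref{cool} with $\eta_*=T^{-\theta}(\ln T)^{\theta-1}$, then
\[
\big(\bE\|f_T-f_\rho\|_{C^j}^2\big)^{1/2}\le C(\ln T/T)^{\frac{s-j}{2s+d}}.
\]
\end{enumerate}
\end{theorem}

If $s$ is unknown, logarithmically many runs on the same stream recover the local rate, by the selection rule of Lepski \cite{LMS}. For $0\le k\le k_T=\lfloor\log_2(T/\ln T)\rfloor$, let $f^{(k)}$ be the last iterate under \eqref{cool} with $\eta_*=2^{-k}/\ln T$. Define $\hat r_\nu$ by \eqref{radius} with the empirical measure of $x_1,\dots,x_T$ in place of $\rho_X$, and set $\hat\tau_k(x)=2^{-k/2}\hat r_\nu(x,2^k\ln T/T)^\nu$. Let $\hat k(x)$ be the largest $k$ such that $|f^{(k)}(x)-f^{(l)}(x)|\le A\hat\tau_l(x)$ for all $l\le k$.

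\begin{theorem}\label{th:adapt}
Let Assumptions \ref{as:kernel}--\ref{as:holder} hold. There is $A_0$, independent of $s$ and $R$, such that for $A\ge A_0$ and all large $T$, with probability at least $1-1/T$,
\[
|f^{(\hat k(x))}(x)-f_\rho(x)|\le CA\,r_s(x,\ln T/T)^s\qquad\text{for all }x\in X.
\]
\end{theorem}

All these rates are optimal for each individual input distribution.

\begin{theorem}\label{th:lower}
Let $X$ be as in Assumption \ref{as:kernel}, let $\rho_X$ be doubling, and let $0\le j<s$. Let $\mathcal P$ be the set of distributions with marginal $\rho_X$, $|y|\le M$ and $\|f_\rho\|_{C^s}\le R$. For every probability measure $\mu$ on $X$, every nonempty open $U\subset X$, all large $t$, and every estimator $\hat f$ based on $t$ samples,
\begin{align}
\sup_{\rho\in\mathcal P}\bE\int D_j(\hat f-f_\rho)^2d\mu&\ge c\int r_s(x,1/t)^{2(s-j)}d\mu(x),\label{low1}\\
\sup_{\rho\in\mathcal P}\bE\sup_{x\in U}\frac{D_j(\hat f-f_\rho)(x)}{r_s(x,\ln t/t)^{s-j}}&\ge c.\label{low2}
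\end{align}
\end{theorem}

Guo and Shi asked whether the saturation of their rates is caused by the algorithm or by its analysis. In the supremum norm it is caused by the algorithm, and the threshold $2\nu$ in Theorem~\ref{th:stone}(a) cannot be raised.

\begin{theorem}\label{th:sat}
Let Assumption \ref{as:kernel} hold, let $\rho_X$ be regular, and let $y=\pm M$ be a fair sign independent of $x$, so that $f_\rho=0$. For all deterministic step sizes in $(0,1]$ and every deterministic convex combination $\hat f$ of $f_1,\dots,f_t$,
\[
\big(\bE\|\hat f-f_\rho\|_\infty^2\big)^{1/2}\ge c\,\eta_1\,t^{-\frac{2\nu}{4\nu+d}}.
\]
Thus no such sequence of step sizes that is fixed in advance attains \eqref{stone} for $j=0$ and $s>2\nu$.
\end{theorem}

\section{Related Work}\label{sec:related}

Most of the theory of \eqref{alg} concerns $L^2_{\rho_X}$, under the source condition $f_\rho\in L_K^r(L^2_{\rho_X})$ and an eigenvalue decay of order $k^{-1/\beta}$. Ying and Pontil \cite{YP} gave capacity independent rates. Dieuleveut and Bach \cite{DB} reached the minimax rate $t^{-2r/(2r+\beta)}$ by averaging, and tail averaging extends its range \cite{MNR}. For a known sample size, step sizes that decay to zero make the last iterate optimal, up to logarithms in \cite{ZLLF} and without them in \cite{Li}. Schedule \eqref{cool} follows that idea. We let it vanish to infinite order so that it need not depend on $\rho_X$.

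For strong convergence, Guo and Shi \cite{GS} proved for $r>\frac12$ that
\[
\bE\|f_t-f_\rho\|_K^2=\mathcal O\big(t^{-\min\{2r-1,1-\beta\}/2}(\ln t)^2\big).
\]
This holds for general kernels. In our setting with regular $\rho_X$, it requires $f_\rho\in H^m$ and gives a uniform error no smaller than $t^{-\nu/(4m)}$. For $j=0$, Theorem~\ref{th:stone} gives twice this exponent already for $f_\rho\in C^\nu$. Intermediate Sobolev norms, used for ridge regression in \cite{FS}, cannot reach \eqref{stone} either. A source condition measures smoothness in an $L^2$ sense, and a ball of $H^s$ contains bumps of radius $r$ and height $r^{s-d/2}$. On such a ball no estimator has uniform error below the order
\[
t^{-(s-j-d/2)/(2s)},
\]
which is polynomially larger than \eqref{stone}.

The closest work on \eqref{alg} that we know of is by Liu, Shang and Yang \cite{LSY}. They expand the averaged iterate in the supremum norm for the purpose of bootstrap inference, assuming uniformly bounded eigenfunctions. For batch methods, supremum norm bounds are known for univariate smoothing splines \cite{EL}, for kernel ridge regression under conditions on eigenfunctions and eigencoefficients \cite{YBP}, and for kernel gradient flow under source conditions \cite{CCL}. We make no assumption on eigenfunctions. To our knowledge, \eqref{stone} had not been proved for algorithm \eqref{alg} on H\"older balls.

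Local rates of the form \eqref{radius} were obtained on an interval by Ga\"iffas \cite{Gai}, for local polynomials with a bandwidth chosen at each point. Schmidt-Hieber and Zamolodtchikov \cite{SZ} obtained them for Lipschitz least squares on an interval under a doubling condition, and applied them to covariate shift; see also \cite{PMW} for local averaging. Silverman \cite{Sil} found that a cubic smoothing spline has local bandwidth proportional to the density to the power $-1/4$. This is \eqref{radius} with $s=3/2$ and $d=1$, and it suggests the mechanism behind our results. A bump of height one and radius $r$ has squared RKHS norm of order $r^{-2\nu}$. One therefore expects \eqref{alg} to have learned it once $r^{2\nu}\rho_X(B(x,r))$ exceeds $1/\sum_i\eta_i$. For $s=\nu$ and our step sizes, this is also the condition for detecting a H\"older bump.

Proposition~\ref{pr:res} makes this rigorous. Its proof adapts the localization method of Masuda and Stewart for elliptic semigroups \cite{Stewart}. The radius \eqref{radius} and Lemma~\ref{le:samp} are analogues of the critical radius and the Fefferman--Phong inequality for Schr\"odinger operators \cite{Shen}. Related localization results for kernel interpolation are in \cite{HNW}. The martingale decomposition is that of \cite{YP,GS}, and Theorem~\ref{th:lower} uses standard testing arguments.

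We do not treat the ambient Mat\'ern kernel on a general domain with boundary, derivatives of order $j\ge\nu$, or the endpoint $s=2\nu$ in Theorem~\ref{th:stone}(a).

\section{Pointwise Convergence Analysis}\label{sec:point}

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Put $L=L_K$. On $\HK$ we have $\ip{Lu}u_K=\|u\|_\rho^2$, so $0\preceq L\preceq I$. Define
\[
h_\lambda(x)=r_\nu(x,\lambda),\quad \bar h_\lambda=\sup_xh_\lambda(x),\quad \lambda_t=\Big(1+\sum_{i\le t}\eta_i\Big)^{-1},\quad \Pi_{i,k}(\sigma)=\prod_{l=i+1}^k(1-\eta_l\sigma).
\]
The analysis starts from an error decomposition.

\begin{proposition}\label{pr:dec}
Let $\hat f=\sum_{k=1}^tc_kf_k$ be a deterministic convex combination. Put $g_k=\bE f_k$, $\cB_i=(y_i-f_{i-1}(x_i))K_{x_i}-L(f_\rho-f_{i-1})$ and $W_i(\sigma)=\eta_i\sum_{k\ge i}c_k\Pi_{i,k}(\sigma)$. Then $g_k=(I-\Pi_{0,k}(L))f_\rho$, the $\cB_i$ are martingale differences, and
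\begin{equation}\label{dec}
\hat f-f_\rho=\sum_{k=1}^tc_k(g_k-f_\rho)+\sum_{i=1}^tW_i(L)\cB_i .
\end{equation}
Moreover, $\|f_k\|_K\le Mk$, and for $\sigma\in[0,1]$,
\begin{equation}\label{tele}
W_i(\sigma)\ge0,\qquad\sum_i\sigma W_i(\sigma)=1-\sum_kc_k\Pi_{0,k}(\sigma)\le1 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{alg}, $f_k=f_{k-1}+\eta_kL(f_\rho-f_{k-1})+\eta_k\cB_k$, and $\cB_k$ has mean zero given the past. Iterating gives the formula for $g_k$ and \eqref{dec}. The sum in \eqref{tele} telescopes, since $\eta_i\sigma\Pi_{i,k}=\Pi_{i,k}-\Pi_{i-1,k}$. Finally, $I-\eta_kK_{x_k}\otimes K_{x_k}$ is a contraction, so $\|f_k\|_K\le\|f_{k-1}\|_K+M$.
\end{proof}

The first term of \eqref{dec} is the harder one. We prepare its estimate with three lemmas.

\begin{lemma}\label{le:h}
There are $0<d_1\le d_2$ such that the following hold for $0<\lambda\le\lambda'\le2$.
\begin{enumerate}
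\item[(a)] $h_\lambda(x)^{2\nu}\rho_X(B(x,h_\lambda(x)))\asymp\lambda$.
\item[(b)] $h_\lambda$ is $1$-Lipschitz. If $\dist(x,y)\lesssim h_\lambda(x)$, then $h_\lambda(y)\asymp h_\lambda(x)$.
\item[(c)] $(\lambda'/\lambda)^{\frac1{2\nu+d_2}}\lesssim h_{\lambda'}(x)/h_\lambda(x)\lesssim(\lambda'/\lambda)^{\frac1{2\nu+d_1}}$, and $\lambda^{\frac1{2\nu}}\le h_\lambda(x)\lesssim\lambda^{\frac1{2\nu+d_2}}$.
\end{enumerate}
The same statements hold for $r_s(\cdot,\lambda)$ with any $s>0$ in place of $\nu$.
\end{lemma}

\begin{proof}
Let $\Phi_x(r)=r^{2\nu}\rho_X(B(x,r))$ and $h=h_\lambda(x)$. Then $\Phi_x(h/2)<\lambda\le\Phi_x(2h)$, so (a) follows from doubling. For any measure, $\Phi_x(ar)\ge a^{2\nu}\Phi_x(r)$ when $a\ge1$. Hence
\begin{equation}\label{invert}
\Phi_x(r)\gtrsim\lambda\ \Rightarrow\ r\gtrsim h_\lambda(x),\qquad \Phi_x(r)\lesssim\lambda\ \Rightarrow\ r\lesssim h_\lambda(x).
\end{equation}
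The Lipschitz property, again for any measure, follows from $B(x,r)\subset B(y,r+\dist(x,y))$. If $\dist(x,y)\lesssim h$, doubling gives $\Phi_y(h)\asymp\Phi_x(h)$, and \eqref{invert} proves (b).

Since $X$ is connected, for small $r$ there is a point $y$ at distance $2r$ from $x$. The ball $B(y,r)$ shows that $\rho_X(B(x,3r))\ge(1+c)\rho_X(B(x,r))$. Iterating this and the doubling condition gives
\[
(r'/r)^{2\nu+d_1}\lesssim\Phi_x(r')/\Phi_x(r)\lesssim(r'/r)^{2\nu+d_2},\qquad r\le r'\lesssim1 .
\]
Part (c) now follows from (a), $h_1\asymp1$ and $\Phi_x(r)\le r^{2\nu}$.
\end{proof}

Fix a finite atlas, which is the identity in case (B). Fix a large constant $A_1$ and then a small $r_0>0$. For $r\le r_0$, the ball $B(x,A_1r)$ lies well inside a chart. In that chart, each of $B(x,r)$ and $B(x,A_1r)\setminus B(x,4r)$ contains a Euclidean ball of radius $\gtrsim r$. In case (B) this follows from convexity. Until the end of the proof of Proposition~\ref{pr:bias}, functions may be complex valued.

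\begin{lemma}\label{le:samp}
For $u\in\HK$, $x\in X$ and $0<\lambda\le2$,
\[
D_ju(x)\lesssim h_\lambda(x)^{\nu-j}\big(\|u\|_K^2+\lambda^{-1}\|u\|_\rho^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $r\le r_0$. In a chart, $u$ agrees on $B(x,A_1r)$ with a function in $H^m(\R^d)$ of norm $\lesssim\|u\|_K$. Split that function into the frequencies $|\xi|\le1/r$ and $|\xi|>1/r$. By the Cauchy--Schwarz inequality, the derivatives of order $k$ are $\lesssim r^{\nu-k}\|u\|_K$ for the high part if $k<\nu$, and for the low part if $k>\nu$. So the Taylor polynomial $q$ of degree $\lfloor\nu\rfloor$ of the low part at $x$ satisfies
\begin{equation}\label{poly}
D_k(u-q)\lesssim r^{\nu-k}\|u\|_K\quad\text{on }B(x,A_1r),\qquad0\le k<\nu .
\end{equation}

If $h_\lambda(x)>r_0$, the lemma follows from the Sobolev embedding. Otherwise take $r=h_\lambda(x)$ and $S=\sup_{B(x,r)}|q|$. Norms on polynomials of bounded degree are equivalent, so $D_kq\lesssim r^{-k}S$ on $B(x,2r)$ for each $k$. Hence $|q|\ge S/2$ on some ball $B(y,cr)\subset B(x,2r)$. By doubling, this ball has mass $\gtrsim\rho_X(B(x,r))\asymp\lambda r^{-2\nu}$. Averaging $|q|^2$ over it and using \eqref{poly} gives $S\lesssim r^\nu(\|u\|_K+\lambda^{-1/2}\|u\|_\rho)$. A second use of \eqref{poly} finishes the proof.
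\end{proof}

Call a smooth real function $\psi$ an \emph{$r$-multiplier} if $|\nabla^k\psi|\le C_kr^{-k}$ for all $k\ge0$, with fixed constants $C_k$. The next lemma contains all that we use about the locality of the inner product.

\begin{lemma}\label{le:loc}
Let $0\le s<2m$ in case (A) and $0\le s\le m$ in case (B). Let $r\le r_0$, let $\psi$ be an $r$-multiplier, and let $v,w\in\HK$ be supported in $B(x,4r)$.
\begin{enumerate}
\item[(a)] $\|w\|_\infty\lesssim r^\nu\|w\|_K$ and $\|\psi w\|_K\lesssim\|w\|_K$.
\item[(b)] For every $\eps>0$,
\[
|\ip{\psi w}v_K-\ip w{\psi v}_K|\le\eps(\|w\|_K^2+\|v\|_K^2)+C_\eps r^{-2\nu}(\|w\|_\infty^2+\|v\|_\infty^2).
\]
\item[(c)] $|\ip qv_K|\lesssim r^{s-\nu}\|v\|_K$ for every $1$-multiplier $q$.
\item[(d)] Suppose that $v$ is supported in $B(x,2r)$, that $u\in\HK$ vanishes on $B(x,3r)$, and that $|u|\le(\dist(x,\cdot)/r)^s$. Then $|\ip uv_K|\lesssim r^{-2\nu}\|v\|_\infty$.
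\end{enumerate}
\end{lemma}

\begin{proof}
The function $w$ vanishes on a Euclidean ball of radius $\gtrsim r$ inside $B(x,A_1r)$. Its polynomial in \eqref{poly} is therefore $\lesssim r^\nu\|w\|_K$ on that ball, and hence on $B(x,A_1r)$. This proves the first bound in (a).

\emph{Case (A).} Center the chart at $x$ and put $w_r(y)=w(ry)$. The support of $w_r$ lies in a fixed ball. On such functions the homogeneous and inhomogeneous Sobolev norms are equivalent, so $\|w\|_K\asymp r^{-\nu}\|w_r\|_{H^m}$. This gives the second bound in (a).

Let $a\in S^{2m}_{1,0}$ be the local symbol of $P$, with the volume density included. Then
\[
\ip wv_K=r^{-2\nu}\int\big(a_r(y,D)w_r\big)\overline{v_r}\,dy,\qquad a_r(y,\xi)=r^{2m}a(ry,\xi/r),
\]
and $|\partial_y^\beta\partial_\xi^\alpha a_r|\lesssim(r+|\xi|)^{2m-|\alpha|}$. Split $a_r$ with a smooth cutoff at $|\xi|\asymp1$. The low frequency part has a bounded integral kernel. It contributes $\lesssim r^{-2\nu}\|w\|_\infty\|v\|_\infty$ to the left side of (b). The other part is bounded in $S^{2m}_{1,0}$ uniformly in $r$. Its commutator with the rescaled $\psi$, which we may take to have bounded support, has order $2m-1$ \cite[Ch.~VI]{Stein}. It contributes $\lesssim r^{-2\nu}\|w_r\|_{H^{m-1}}\|v_r\|_{H^m}$. Now (b) follows from $\|w_r\|_{H^{m-1}}\le\eps\|w_r\|_{H^m}+C_\eps\|w_r\|_{L^2}$ and Young's inequality.

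For (c), $Pq$ is bounded, so $|\ip qv_K|\lesssim r^d\|v\|_\infty\lesssim r^{2m-\nu}\|v\|_K$. For (d), the kernel of $P$ is $\lesssim\dist(y,y')^{-d-2m}$ off the diagonal \cite[Ch.~VI, \S4]{Stein}. Since $s<2m$,
\[
|\ip uv_K|\lesssim r^d\|v\|_\infty\int_{\dist(x,y)\ge3r}r^{-s}\dist(x,y)^{s-d-2m}\,d\mathrm{vol}(y)\lesssim r^{d-2m}\|v\|_\infty .
\]

\emph{Case (B).} For integers $k<m$, interpolation gives
\[
r^{k-m}\|w\|_{H^k}\lesssim\|w\|_K^{k/m}(r^{-m}\|w\|_{L^2})^{1-k/m}\le\eps\|w\|_K+C_\eps r^{-\nu}\|w\|_\infty .
\]
With Leibniz's rule this proves the second bound in (a). In (b), the terms with no derivative on $\psi$ cancel. The others are $\lesssim\sum_{k<m}r^{k-m}(\|w\|_{H^k}\|v\|_K+\|v\|_{H^k}\|w\|_K)$, which proves (b). In (c), $|\ip qv_K|\lesssim r^{d/2}\|v\|_K=r^{m-\nu}\|v\|_K$. In (d) the inner product is zero.
\end{proof}

The central estimate is a pointwise bound for the resolvent of $L$.

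\begin{proposition}\label{pr:res}
Let $z\in\mathbb C$ satisfy either $|z|=3/2$, or $0<|z|\le3/2$ and $|\arg z|\le7\pi/8$. Then $F_z=L(z+L)^{-1}f_\rho\in\HK$ satisfies
\[
D_j(F_z-f_\rho)(x)\lesssim h_{|z|}(x)^{s-j}\qquad\text{for all }x\in X.
\]
Also $\|F_z\|_\infty\lesssim M$, with a constant independent of $s$ and $R$.
\end{proposition}

\begin{proof}
Put $\lambda=|z|$, $h=h_\lambda$ and $\ell=h_{\Lambda\lambda}$, where $\Lambda\ge1$ is a constant chosen in Step 3. If $\lambda$ is bounded below by a constant, the spectral theorem gives $\|F_z\|_K\lesssim M$, and $h\asymp1$, so both claims hold. We may therefore assume that $|\arg z|\le7\pi/8$, $\Lambda\lambda\le1$ and $\ell\le r_0$. Until $\Lambda$ is chosen, implicit constants do not depend on it. By Lemma~\ref{le:h}(c),
\[
\delta:=\sup_y(h(y)/\ell(y))^\nu\lesssim\Lambda^{-\nu/(2\nu+d_2)}.
\]

{\bf Step 1: local energies.} Fix $x$. Let $q$ be the Taylor polynomial of $f_\rho$ at $x$ of degree $\lceil s\rceil-1$, multiplied in case (A) by a fixed cutoff of the chart. Then $q$ is a $1$-multiplier and $|f_\rho-q|\lesssim\dist(x,\cdot)^s$ on $X$. Since $zF_z=L(f_\rho-F_z)$, the function $u=F_z-q$ satisfies
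\begin{equation}\label{weak}
z\ip u\phi_K+\ip u\phi_\rho=\ip{f_\rho-q}\phi_\rho-z\ip q\phi_K,\qquad\phi\in\HK .
\end{equation}
Put $\omega(y)=(\ell(x)+\dist(x,y))^s$ and $\Omega(y)=\ell(y)^{-\nu}\omega(y)$. As $\ell$ is $1$-Lipschitz,
\begin{equation}\label{omega}
\ell(y)^s\le\omega(y),\qquad\omega(y')\le\omega(y)\big(1+\dist(y,y')/\ell(y)\big)^s .
\end{equation}
For each $y$, choose an $\ell(y)$-multiplier $\chi_y$ that equals $1$ on $B(y,\ell(y))$ and is supported in $B(y,2\ell(y))$. Define
\[
J(y)=\big(\|\chi_yu\|_K^2+\lambda^{-1}\|\chi_yu\|_\rho^2\big)^{1/2},\qquad J_*=\sup_yJ(y)/\Omega(y).
\]
Here $J_*<\infty$, because $\ell$ is bounded below for fixed $z$. Lemma~\ref{le:samp} applied to $\chi_yu$ gives
\begin{equation}\label{gain}
|u(y)|\lesssim h(y)^\nu J(y)\le\delta J_*\,\omega(y)\qquad\text{for all }y .
\end{equation}

{\bf Step 2: an inequality for $J_*$.} Fix $y$, and write $r=\ell(y)$, $\chi=\chi_y$ and $v=\chi u$. Let $\tilde\chi$ be an $r$-multiplier that equals $1$ on $B(y,3r)$ and is supported in $B(y,4r)$, and put $w=\tilde\chi u$. By Lemma~\ref{le:h}(b), $\ell\asymp r$ on $B(y,4r)$. A partition of unity therefore writes $\tilde\chi$ as a sum of boundedly many $r$-multipliers $\psi_k$, supported in balls $B(y_k,\ell(y_k))$ with $y_k\in B(y,4r)$. Since $w=\sum_k\psi_k\chi_{y_k}u$, Lemma~\ref{le:loc}(a), \eqref{omega} and \eqref{gain} give
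\[
\|w\|_K+\|v\|_K\lesssim J_*\Omega(y),\qquad r^{-\nu}(\|w\|_\infty+\|v\|_\infty)\lesssim\delta J_*\Omega(y).
\]
Because $\chi w=v$,
\[
\ip u{\chi v}_K-\|v\|_K^2=\big(\ip w{\chi v}_K-\ip{\chi w}v_K\big)+\ip{u-w}{\chi v}_K .
\]
We apply Lemma~\ref{le:loc}(b) to the bracket. The function $u-w$ vanishes on $B(y,3r)$, and is $\lesssim\delta J_*\omega(y)(\dist(y,\cdot)/r)^s$ by \eqref{omega} and \eqref{gain}. So Lemma~\ref{le:loc}(d) applies to the last term. Together,
\begin{equation}\label{comm}
\big|\ip u{\chi v}_K-\|v\|_K^2\big|\lesssim(\eps+C_\eps\delta^2)J_*^2\,\Omega(y)^2 .
\end{equation}

Now take $\phi=\chi v$ in \eqref{weak}, so that $\ip u\phi_\rho=\|v\|_\rho^2$. By Lemma~\ref{le:h}(a), $\rho_X(B(y,2r))\lesssim\Lambda\lambda r^{-2\nu}$. Hence
\[
|\ip{f_\rho-q}{\chi v}_\rho|\lesssim\omega(y)\rho_X(B(y,2r))^{1/2}\|v\|_\rho\lesssim\lambda\Lambda^{1/2}\Omega(y)J(y).
\]
By Lemma~\ref{le:loc}(a),(c) and \eqref{omega}, $|z\ip q{\chi v}_K|\lesssim\lambda\Omega(y)J(y)$. The restriction on $\arg z$ gives $\big|z\|v\|_K^2+\|v\|_\rho^2\big|\gtrsim\lambda J(y)^2$. We combine these bounds with \eqref{comm}, divide by $\lambda\Omega(y)^2$, and take the supremum over $y$:
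\[
J_*^2\le C\Lambda^{1/2}J_*+C(\eps+C_\eps\delta^2)J_*^2 .
\]

{\bf Step 3: conclusion.} Choose $\eps$, and then $\Lambda$, so that $C(\eps+C_\eps\delta^2)\le\frac12$. Then $J_*\lesssim1$ and $\ell\asymp h$. The derivatives of $f_\rho-q$ of order at most $j$ vanish at $x$, so Lemma~\ref{le:samp} gives
\[
D_j(F_z-f_\rho)(x)=D_j(\chi_xu)(x)\lesssim h(x)^{\nu-j}\Omega(x)\lesssim h(x)^{s-j}.
\]
The same argument with $s=0$, $q=0$ and $\omega=1$ uses only $|f_\rho|\le M$. It gives $J_*\lesssim M$, and then \eqref{gain} proves the second claim.
\end{proof}

A contour integral transfers this bound to the mean of the iterates.

\begin{proposition}\label{pr:bias}
For all step sizes in $(0,1]$, all $t$ and all $x$, we have $D_j(g_t-f_\rho)(x)\lesssim h_{\lambda_t}(x)^{s-j}$. Moreover $M+\|g_t\|_\infty\le M_1$, where $M_1$ depends only on $X,K,M,C_D$.
\end{proposition}

\begin{proof}
Let $\lambda=\lambda_t$, and let $\Gamma$ be the boundary of $\{|\zeta|<\lambda\}\cup\{|\zeta|<3/2,\ |\arg\zeta|<\pi/8\}$. It encloses $[0,1]$. By the residue theorem,
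\[
1-\Pi_{0,t}(\sigma)=\frac1{2\pi i}\oint_\Gamma\Pi_{0,t}(\zeta)\frac{\sigma}{\sigma-\zeta}\frac{d\zeta}\zeta,\qquad1=\frac1{2\pi i}\oint_\Gamma\Pi_{0,t}(\zeta)\frac{d\zeta}\zeta .
\]
Thus $g_t=\frac1{2\pi i}\oint_\Gamma\Pi_{0,t}(\zeta)F_{-\zeta}\,d\zeta/\zeta$ in $L^2_{\rho_X}$. The integral converges in $\HK$ and $\rho_X$ has full support, so the identity holds in $\HK$.

On the inner arc, $|\Pi_{0,t}|\le e$. On the rest of $\Gamma$, $|1-\eta_l\zeta|^2\le1-(2\cos\frac\pi8-\frac32)\eta_l|\zeta|$. Hence $|\Pi_{0,t}(\zeta)|\lesssim e^{-c|\zeta|/\lambda}$ on all of $\Gamma$. Proposition~\ref{pr:res} and Lemma~\ref{le:h}(c) now give
\[
D_j(g_t-f_\rho)(x)\lesssim h_\lambda(x)^{s-j}\oint_\Gamma e^{-c|\zeta|/\lambda}\Big(\frac{|\zeta|}\lambda\Big)^{\frac s{2\nu}}\frac{|d\zeta|}{|\zeta|}\lesssim h_\lambda(x)^{s-j}.
\]
In the same way, $\|g_t\|_\infty\lesssim M$.
\end{proof}

We turn to the second term of \eqref{dec}. Let $V_j(x)\subset\HK$ be the finite set of representers of the functionals $u\mapsto\partial^\alpha u(x)$, $|\alpha|\le j$, in a chart at $x$. Then $D_ju(x)\asymp\max_{v\in V_j(x)}|\ip uv_K|$. Fix $\gamma\in(\frac{2\nu}{2\nu+d_1},1)$ and put
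\[
G_\lambda(\sigma)=\min\{1,(\lambda/\sigma)^\gamma\},\qquad[v]_\lambda=\ip v{G_\lambda(L)v}_K^{1/2}.
\]

\begin{lemma}\label{le:v}
For $0<\lambda\le1$ and $v\in V_j(x)$, we have $[v]_\lambda\lesssim h_\lambda(x)^{\nu-j}$.
\end{lemma}

\begin{proof}
Let $E_k$ be the spectral projection of $L$ for $[0,2^k\lambda]$, where $k\ge0$ and $2^k\lambda\le2$. On its range, $\|u\|_\rho^2\le2^k\lambda\|u\|_K^2$. Lemma~\ref{le:samp} and duality give $\|E_kv\|_K\lesssim h_{2^k\lambda}(x)^{\nu-j}$. Since $G_\lambda(L)\preceq2\sum_k2^{-k\gamma}E_k$, the claim follows from Lemma~\ref{le:h}(c) and the choice of $\gamma$.
\end{proof}

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and let $b_i=b_i(p)=M+\sup_x\|f_{i-1}(x)\|_p$. By Proposition~\ref{pr:dec}, $b_i\le Mi$.

\begin{lemma}\label{le:mom}
Let $p\ge2$, $v\in\HK$, $I\subset\{1,\dots,t\}$ and $Z=\sum_{i\in I}\ip v{W_i(L)\cB_i}_K$.
\begin{enumerate}
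\item[(a)] Suppose that $W_i\le aG$ on $[0,1]$ for $i\in I$, where $a>0$ and $0\le G\le1$. Then, with an absolute constant $C_0$,
\[
\|Z\|_p\le C_0(\sqrt{pa}+pa)\ip v{G(L)v}_K^{1/2}\max_{i\in I}b_i .
\]
\item[(b)] Suppose that $W_i(\sigma)\le\eta_ie^{-c\sigma/\lambda}$ on $[0,1]$ for $i\in I$, where $\lambda\le1$. Then
\[
\|Z\|_p\lesssim[v]_\lambda\Big(\Big(p\lambda\sum_{i\in I}b_i^2\eta_i^2\Big)^{1/2}+p\,\bar h_\lambda^\nu\max_{i\in I}b_i\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following form of Rosenthal's inequality \cite[Theorem~4.1]{Pin}. For real martingale differences $\xi_i$ and $p\ge2$, with an absolute constant $C$,
\[
\Big\|\sum\xi_i\Big\|_p\le C\sqrt p\,\Big\|\sum\bE_{i-1}\xi_i^2\Big\|_{p/2}^{1/2}+Cp\,\big\|\max|\xi_i|\big\|_p .
\]
Here $\xi_i=Y_i-\bE_{i-1}Y_i$, where $Y_i=(y_i-f_{i-1}(x_i))w_i(x_i)$ and $w_i=W_i(L)v$ is deterministic. Put $\Sigma^2=\sum_Ib_i^2\|w_i\|_\rho^2$ and $U=\max_Ib_i\|w_i\|_\infty$. Minkowski's inequality gives $\|\bE_{i-1}Y_i^2\|_{p/2}\le b_i^2\|w_i\|_\rho^2$. Since $x_i$ is independent of $f_{i-1}$, we also have $\sum_I\bE|Y_i|^p\le\sum_Ib_i^p\int|w_i|^pd\rho_X\le U^{p-2}\Sigma^2$. Finally, $pU^{1-2/p}\Sigma^{2/p}\le2(pU+\sqrt p\,\Sigma)$. Therefore
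\[
\|Z\|_p\le C_0(\sqrt p\,\Sigma+pU).
\]
In case (a), \eqref{tele} gives $\sum_I\sigma W_i^2\le aG$, so $\sum_I\|w_i\|_\rho^2\le a\ip v{G(L)v}_K$. Also $\|w_i\|_\infty^2\le\|w_i\|_K^2\le a^2\ip v{G(L)v}_K$. In case (b), $\sigma W_i^2\lesssim\eta_i^2\lambda G_\lambda$ and $W_i\lesssim G_\lambda$. So $\|w_i\|_\rho^2\lesssim\eta_i^2\lambda[v]_\lambda^2$, and Lemma~\ref{le:v} gives $|w_i(y)|\lesssim[K_y]_\lambda[v]_\lambda\lesssim\bar h_\lambda^\nu[v]_\lambda$.
\end{proof}

Constant step sizes, and the step sizes \eqref{free} with $0\le\theta<\frac12$, are nonincreasing and satisfy
\begin{equation}\label{reg}
\eta_{\lceil t/4\rceil}\lesssim\eta_t,\qquad\lambda_t\asymp(t\eta_t)^{-1},\qquad\sum_{i\le t}\eta_i^2\lesssim t\eta_t^2 .
\end{equation}
Since $\Pi_{i,k}(\sigma)\le(1-\eta_t\sigma)^{k-i}$ for $k\le t$, their weights obey
\begin{align}
W_i(\sigma)&\le\eta_ie^{-c\sigma/\lambda_t}&&(i\le t/4),\quad\text{for }\hat f=f_t\text{ and }\hat f=\bar f_t,\label{early}\\
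W_i(\sigma)&\lesssim\eta_t\min\{1,\lambda_t/\sigma\}\le\eta_tG_{\lambda_t}(\sigma)&&(i>t/4),\quad\text{for }\hat f=\bar f_t.\label{late}
\end{align}

\noindent{\bf Proof of Theorem \ref{th:point}.}
The centered iterate $e_t=f_t-g_t$ satisfies $e_t=(I-\eta K_{x_t}\otimes K_{x_t})e_{t-1}+\eta\zeta_t$, where $\zeta_t$ is $(y_t-g_{t-1}(x_t))K_{x_t}$ minus its mean. Proposition~\ref{pr:bias} gives $\bE[\zeta_t\otimes\zeta_t]\preceq M_1^2L$. The vector $e_{t-1}$ is centered and independent of $z_t$, so the cross terms in $\bE[e_t\otimes e_t]$ vanish. If $\bE[e_{t-1}\otimes e_{t-1}]\preceq M_1^2I$, it follows that
\[
\bE[e_t\otimes e_t]\preceq M_1^2(I-2\eta L+\eta^2L)+\eta^2M_1^2L\preceq M_1^2I .
\]
By induction, $b_i(2)\le2M_1$ for all $i$.

Now take $p=2$ and $v\in V_j(x)$. Apply Lemma~\ref{le:mom}(a) to $i>t/4$ and Lemma~\ref{le:mom}(b) to $i\le t/4$. By \eqref{reg}--\eqref{late} and Lemma~\ref{le:v},
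\[
\|\ip v{\bar f_t-\bE\bar f_t}_K\|_2\lesssim[v]_{\lambda_t}\lesssim h_{\lambda_t}(x)^{\nu-j}.
\]
We have $\lambda_k\asymp1/t$ for $t/2<k\le t$. Hence Proposition~\ref{pr:bias} and Lemma~\ref{le:h}(c) complete the proof. \qed

\section{Convergence Analysis in $C^j(X)$}\label{sec:unif}

Uniform bounds need moments of order $p\asymp\ln t$. To lose no logarithm, we must show that $b_i(p)$ stays bounded for such $p$. Fix $c_0>0$ with $C_0(\sqrt{c_0}+c_0)\le\frac14$.

\begin{lemma}\label{le:b}
\begin{enumerate}
\item[(a)] If $p\ge2$ and $p\eta_i\le c_0$ for all $i$, then $b_i(p)\le2M_1$ for all $i$.
\item[(b)] Let $\eta_i$ be given by \eqref{free} with $0\le\theta<\frac12$. For every $\eps>0$ there is $c>0$ such that $b_i(c\ln t)\le6M_1$ for all large $t$ and all $i\ge t^\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{le:mom}(a) with $\hat f=f_k$, $v=K_x$, $G=1$ and $a=c_0/p$. It gives $b_{k+1}\le M_1+\frac14\max_{i\le k}b_i$, and the claim follows by induction.

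(b) Let $t_0=\lceil t^{\eps'}\rceil$ and $p=\frac12c_0\eps'\ln t$, with $\eps'>0$ to be chosen. For large $t$ we have $p\eta_i\le c_0$ whenever $i>t_0/4$. Let $k\ge t_0$, $\hat f=f_k$ and $v=K_x$. The indices $i>k/4$ are treated as in (a). By \eqref{early} and Lemmas \ref{le:v} and \ref{le:mom}(b), the other indices contribute $\lesssim p\,\bar h_{\lambda_k}^\nu\max_{i\le k}b_i$. Lemma~\ref{le:h}(c) gives $\bar h_{\lambda_k}^\nu\lesssim k^{-2\kappa}$ for some $\kappa\in(0,1]$ that does not depend on $\eps'$. Thus, for large $t$,
\[
b_{k+1}\le M_1+\tfrac14\max_{k/4<i\le k}b_i+k^{-\kappa}\max_{i\le k}b_i\quad\text{and}\quad k^{-\kappa}\le\tfrac14\qquad(k\ge t_0).
\]
Since $b_i\le Mt_0$ for $i\le t_0$, induction gives $b_i\le2M_1t_0$ for all $i$. The last term is therefore at most $2M_1$ once $k\ge t_1:=t_0^{1/\kappa}$. So $\beta(n)=\sup_{i>n}b_i$ satisfies $\beta(8n)\le3M_1+\beta(n)/4$ for $n\ge t_1$. After $\lceil\log_4t_0\rceil$ iterations we obtain $b_i\le6M_1$ for $i>8t_0^{3/2}t_1$. For small $\eps'$ and large $t$, this threshold is below $t^\eps$.
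\end{proof}

For an output $\hat f$ at time $t$, define the normalized sample error
\[
S_t(\hat f)=\sup_{x\in X}\frac{D_j(\hat f-\bE\hat f)(x)}{h_{\lambda_t}(x)^{\nu-j}} .
\]

\begin{proposition}\label{pr:unif}
\begin{enumerate}
\item[(a)] Let $\eta_i$ be given by \eqref{free} with $0\le\theta<\frac12$. For every $\eps\in(0,1)$ there are $c,C>0$ such that, for large $t$,
\[
\|S_t(\bar f_t)\|_{c\ln t}\le C\big(\sqrt{\eta_t\ln t}+t^\eps\bar h_{\lambda_t}^\nu\big).
\]
\item[(b)] Let $\eta_i$ be given by \eqref{cool} with $1/T\le\eta_*\le1/\ln T$. Then $\lambda_T\asymp(T\eta_*)^{-1}$ and, for large $T$,
\[
\|S_T(f_T)\|_{c_0\ln T}\le C\sqrt{\eta_*\ln T},
\]
where $C$ depends only on $X,K,M,C_D$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1: reduction to a single point.} Write $t$ for the time in either part, and $p=c\ln t$ for the order of the moment. We have $\|\hat f-\bE\hat f\|_K\le2Mt$, and $\HK$ embeds in $C^{j+\kappa}$ for some $\kappa>0$. The function $h_{\lambda_t}$ is $1$-Lipschitz and at least $(t+1)^{-1/(2\nu)}$. So, up to an error $1/t$, the supremum in $S_t$ is a maximum over a deterministic set of at most $t^{C'}$ points. This error is smaller than the claimed bounds. Taking the maximum costs a factor $t^{C'/p}=e^{C'/c}$ in $L^p$. By Lemma~\ref{le:v}, it now suffices to bound $\|\ip v{\hat f-\bE\hat f}_K\|_p$ by $[v]_{\lambda_t}$ times the claimed quantity.

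{\bf Step 2: part (a).} Use Lemma~\ref{le:b}(b) with $\eps/2$. Then $b_i\lesssim1$ for $i\ge t^{\eps/2}$, and $b_i\lesssim t^{\eps/2}$ for all $i$. Since $p\eta_t\lesssim1$, Lemma~\ref{le:mom}(a) and \eqref{late} show that the indices $i>t/4$ contribute $\lesssim\sqrt{p\eta_t}\,[v]_{\lambda_t}$. By Lemma~\ref{le:mom}(b), \eqref{reg} and \eqref{early}, the other indices contribute
\[
\lesssim[v]_{\lambda_t}\Big(\big(p\lambda_t(t\eta_t^2+t^{3\eps/2})\big)^{1/2}+p\,t^{\eps/2}\bar h_{\lambda_t}^\nu\Big).
\]
As $\lambda_tt\eta_t\asymp1$ and $\lambda_t\le\bar h_{\lambda_t}^{2\nu}$, this proves (a).

{\bf Step 3: part (b).} Write $\eta_i=\eta_*\varphi(a_i)$ with $\varphi(a)=e^{1-1/a}$ and $a_i=(T-i+1)/T$. Put $u_i=\sum_{l\ge i}\eta_l$. The function $\varphi$ is increasing, and $\varphi(a-a^2/2)\ge\varphi(a)/e$ on $(0,1]$. Hence
\[
\frac{u_i}{T\eta_*}\ge\int_0^{a_i}\varphi\ge\frac{a_i^2\varphi(a_i)}{2e}\gtrsim\varphi(a_i)^{1/\gamma},
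\]
where the last step uses $\gamma<1$. The case $i=1$ gives $\lambda_T\asymp(T\eta_*)^{-1}$. In general we get $\eta_i\lesssim\eta_*\min\{1,(\lambda_Tu_i)^\gamma\}$, and therefore
\[
W_i(\sigma)=\eta_i\Pi_{i,T}(\sigma)\le e\,\eta_ie^{-\sigma u_i}\lesssim\eta_*G_{\lambda_T}(\sigma).
\]
With $p=c_0\ln T$ we have $p\eta_*\le c_0$. Lemmas \ref{le:b}(a) and \ref{le:mom}(a) finish the proof.
\end{proof}

We will use the following consequence of Markov's inequality:
\begin{equation}\label{markov}
\mathbb P\big(|Z|>e^{2/c}\|Z\|_{c\ln t}\big)\le t^{-2}.
\end{equation}

\noindent{\bf Proof of Theorems \ref{th:unif} and \ref{th:stone}.}
Write $t$ for the time and $\hat f$ for the output in each part, and put $\theta=0$ in Theorem~\ref{th:unif}. Note that $s<2\nu$ implies $\theta<\frac12$. Bounded values of $t$ are covered by $\|f_k\|_K\le Mk$. In every part, $\lambda_t\asymp(\ln t/t)^{1-\theta}$. By Proposition~\ref{pr:bias} and Lemma~\ref{le:h}(c),
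\begin{equation}\label{total}
D_j(\hat f-f_\rho)(x)\le C\,h_{\lambda_t}(x)^{s-j}+S_t(\hat f)\,h_{\lambda_t}(x)^{\nu-j}\qquad\text{for all }x .
\end{equation}
Proposition~\ref{pr:unif} gives $\|S_t(\hat f)\|_{c\ln t}\lesssim(\ln t/t)^{\theta/2}$, with the additional term $t^\eps\bar h_{\lambda_t}^\nu$ for the tail average.

In Theorem~\ref{th:unif}, this additional term is bounded for small $\eps$, by Lemma~\ref{le:h}(c). Since $s=\nu$, \eqref{total} gives $\|\Delta_t(\hat f)\|_{c\ln t}\lesssim1$.

In Theorem~\ref{th:stone}, $h_{\lambda_t}(x)\asymp\lambda_t^{1/(2m)}\asymp h:=(\ln t/t)^{1/(2s+d)}$, and $(\ln t/t)^{\theta/2}=h^{s-\nu}$. If $s<2\nu$, then $t^\eps h^\nu\lesssim h^{s-\nu}$ for small $\eps$. So in both parts, $\|\hat f-f_\rho\|_{C^j}$ has $L^{c\ln t}$ norm $\lesssim h^{s-j}$.

These bounds contain the mean square statements. The almost sure statements follow from \eqref{markov} and the Borel--Cantelli lemma. \qed

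\medskip
\noindent{\bf Proof of Theorem \ref{th:adapt}.}
Put $\ell_k(x)=r_\nu(x,2^k\ln T/T)$ and $\tau_k=2^{-k/2}\ell_k^\nu$. By Lemma~\ref{le:h}(a),
\begin{equation}\label{tau}
\tau_k(x)^2\asymp\frac{\ln T}{T\rho_X(B(x,\ell_k(x)))},
\end{equation}
so $\tau_k\lesssim\tau_l$ for $l\le k$. Also $\tau_k\lesssim T^{-\kappa}$ for some $\kappa>0$. Indeed, either $2^k\ge\sqrt T$, or $\ell_k$ is polynomially small by Lemma~\ref{le:h}(c). Thus the expected number of samples in $B(x,\ell_k(x))$ is $\gtrsim T^{2\kappa}$. By Chernoff's bound, the empirical mass of this ball is within a factor $2$ of its true mass, except with probability $2\exp(-cT^{2\kappa})$. In that case \eqref{invert} shows that the empirical radius is $\asymp\ell_k(x)$. Both radii are $1$-Lipschitz and at least $T^{-1/(2\nu)}$. A union bound over a net of polynomial size therefore gives $\hat\tau_k\asymp\tau_k$ on $X$ for all $k$, with probability at least $1-T^{-2}$.

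By \eqref{total}, Proposition~\ref{pr:unif}(b) and \eqref{markov}, with probability at least $1-1/T$ we have in addition
\[
|f^{(k)}-f_\rho|\le C_1\ell_k^s+C_2\tau_k\qquad\text{on }X,\text{ for all }k,
\]
where $C_2$ is independent of $s$ and $R$. Fix $x$. The ratio $\ell_k^s/\tau_k=2^{k/2}\ell_k^{s-\nu}$ increases with $k$. Let $k_*$ be the largest $k$ with $C_1\ell_k^s\le\tau_k$, or $0$ if there is none. For $A\ge A_0$ the index $k_*$ passes the test that defines $\hat k$, so $\hat k\ge k_*$. Also $|f^{(k_*)}(x)-f_\rho(x)|\lesssim\tau_{k_*}$, where for $k_*=0$ we use $\ell_0^s\lesssim\tau_0$. Hence $|f^{(\hat k)}(x)-f_\rho(x)|\lesssim A\tau_{k_*}$.

It remains to compare $\tau_{k_*}$ with $r^s$, where $r=r_s(x,\ln T/T)$. If $k_*=k_T$, then $\ell_{k_*}\asymp1\gtrsim r$. Otherwise $k=k_*+1$ satisfies $\ell_k^s\gtrsim\tau_k$. By \eqref{tau}, and \eqref{invert} with $s$ in place of $\nu$, this gives $\ell_{k_*}\asymp\ell_k\gtrsim r$. In both cases, \eqref{tau} and doubling yield $\tau_{k_*}^2\lesssim\ln T/(T\rho_X(B(x,r)))\asymp r^{2s}$. \qed

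\section{Optimality Analysis}\label{sec:lower}

Both minimax bounds use one family of bumps.

\begin{lemma}\label{le:bump}
For small $\lambda$ there are balls $B_k=B(a_k,\ell_k)$ covering $X$, with $\ell_k=r_s(a_k,\lambda)$, and smooth functions $\psi_k$ supported in $B(a_k,2\ell_k)$, such that
\[
D_j\psi_k\gtrsim\ell_k^{s-j}\ \text{ on }B_k,\qquad\|\psi_k\|_\rho^2\lesssim\lambda .
\]
The indices split into boundedly many classes. Within a class the balls $B(a_k,2\ell_k)$ are disjoint, and every sum of distinct $\psi_k$ has $C^s$ norm $\lesssim1$.
\end{lemma}

\begin{proof}
Vitali's covering lemma gives a cover for which the balls $B(a_k,\ell_k/5)$ are disjoint. If two doubled balls meet, their radii are comparable by Lemma~\ref{le:h}(b). By a volume count, each doubled ball meets boundedly many others, so a greedy coloring gives the classes. In a chart centered at $a_k$, put $\psi_k(y)=\ell_k^{s-j}y_1^j\chi_k(y)$, where $\chi_k$ is an $\ell_k$-multiplier that equals $1$ on $B_k$ and is supported in the doubled ball. Then $|\nabla^i\psi_k|\lesssim\ell_k^{s-i}$ for each $i$, and $\partial_1^j\psi_k=j!\,\ell_k^{s-j}$ on $B_k$. The bound on $\|\psi_k\|_\rho$ follows from Lemma~\ref{le:h}(a).
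\end{proof}

\noindent{\bf Proof of Theorem \ref{th:lower}.}
For $|f|\le M/2$, let $\mathbb P_f$ be the law of $t$ samples with $x\sim\rho_X$ and $y\in\{-M,M\}$ of conditional mean $f(x)$. Then $\mathrm{KL}(\mathbb P_f,\mathbb P_g)\lesssim t\|f-g\|_\rho^2$. Below, $\eps>0$ is a small constant, so that all hypotheses lie in $\mathcal P$. Recall that $r_s(\cdot,\lambda)\asymp\ell_k$ on $B_k$.

For \eqref{low1}, take $\lambda=1/t$. Some class $I$ satisfies
\[
\sum_{k\in I}\ell_k^{2(s-j)}\mu(B_k)\gtrsim\int r_s(x,1/t)^{2(s-j)}d\mu(x).
\]
Let $f_\rho=\eps\sum_{k\in I}w_k\psi_k$ with $w$ uniform on $\{0,1\}^I$. Changing one $w_k$ gives two laws with divergence $\lesssim\eps^2$, so their total variation distance is at most $\frac12$. The two regression functions are at distance $\gtrsim\eps\ell_k^{s-j}\mu(B_k)^{1/2}$ in the seminorm $(\int_{B_k}(D_j\,\cdot)^2d\mu)^{1/2}$. By the two-point inequality, the Bayes risk on $B_k$ is $\gtrsim\eps^2\ell_k^{2(s-j)}\mu(B_k)$. Summing over the disjoint balls proves \eqref{low1}.

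For \eqref{low2}, take $\lambda=\ln t/t$. All radii are polynomially small in $t$. So, for large $t$, some class has $n\ge t^\kappa$ balls inside $U$, where $\kappa>0$ does not depend on $U$. The functions $0$ and $\eps\psi_k$ for these balls are at mutual distance $\gtrsim\eps$ in the seminorm of \eqref{low2}. Moreover, $\mathrm{KL}(\mathbb P_{\eps\psi_k},\mathbb P_0)\le C\eps^2\ln t\le\frac1{10}\ln n$. By Fano's inequality \cite[Theorem~2.5]{Tsy}, every test between these hypotheses has maximal error probability bounded below by an absolute constant. This proves \eqref{low2}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:sat}.}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $L$. They are the squared singular values of the embedding of $\HK$ in $L^2_{\rho_X}$, so $\sigma_n\asymp n^{-2m/d}$ \cite{BS}. Put $\varphi=\sum_kc_k\Pi_{0,k}$. This function is nonincreasing on $[0,1]$, with $\varphi(0)=1$ and $W_1\ge\eta_1\varphi$.

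The output is linear in the labels, which are centered and independent of the inputs. Hence $\bE[\hat f\mid z_i]=y_iW_i(L)K_{x_i}$. Taking $i=1$ and evaluating at $x_1$ gives
\[
\bE\|\hat f\|_\infty\ge M\,\bE\ip{K_{x_1}}{W_1(L)K_{x_1}}_K\ge M\eta_1\sum_n\sigma_n\varphi(\sigma_n).
\]
The $\bE[\hat f\mid z_i]$ are orthogonal projections of $\hat f$ onto mutually orthogonal spaces of centered random elements of $L^2_{\rho_X}$. By Bessel's inequality, the Cauchy--Schwarz inequality and \eqref{tele},
\[
\bE\|\hat f\|_\infty^2\ge\bE\|\hat f\|_\rho^2\ge M^2\sum_n\sum_{i\le t}\sigma_n^2W_i(\sigma_n)^2\ge\frac{M^2}t\sum_n(1-\varphi(\sigma_n))^2 .
\]
The indices with $\varphi(\sigma_n)<\frac12$ form an initial segment, of length $N\ge0$ say. The two bounds give
\[
\big(\bE\|\hat f\|_\infty^2\big)^{1/2}\gtrsim\max\big\{\eta_1(N+1)^{-2\nu/d},\ \sqrt{N/t}\big\}\gtrsim\eta_1t^{-\frac{2\nu}{4\nu+d}}.
\]
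This is the assertion. \qed

\end{document}
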